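# The One-Pass Complexity of Contextual Generalized Sinkhorn DRO is $\tilde\Theta(\varepsilon^{-11/3})$ under Mean-Square Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization (DRO) regularized by a generalized Sinkhorn distance has a nested dual problem. Each data point, or context, has its own scalar dual variable, which must be estimated from conditional samples. Yang, Zhou and Lu find an $\varepsilon$-stationary point of this problem with $O(\varepsilon^{-8})$ oracle calls. We determine the optimal rate for algorithms that never return to a context. We allow the reference measure to depend on the context, and we assume Lipschitz losses, bounded variance, a smooth conjugate function and a mean-square smooth exact stochastic gradient. The optimal rate is $\tilde\Theta(\varepsilon^{-11/3})$. The upper bound needs neither strong convexity nor higher-order smoothness, and it is attained by learning a simulator of the dual variable online. The lower bound holds for the $\chi^2$-divergence and all randomized black-box algorithms, even those that keep $\varepsilon^{-2/3}$ contexts available. If every loss is smooth, we prove the weaker one-pass lower bound $\tilde\Omega(\varepsilon^{-17/5})$. In both settings, the rate $\tilde O(\varepsilon^{-3})$ of ordinary stochastic optimization requires keeping $\tilde\Omega(\varepsilon^{-2})$ contexts.

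**Keywords:** Distributionally Robust Optimization; Nested Stochastic Optimization; Variance Reduction; Multiplicative Weights; Lower Bounds.

## 1. Introduction

Empirical risk minimization can perform poorly when the test distribution differs from the training distribution. DRO guards against this by training on a worst-case distribution. Penalizing the adversary with a Sinkhorn distance lets it move mass outside the support of the data, and leads to a dual problem that can be sampled (Wang et al., 2021; Azizian et al., 2023).

Yang et al. (2025) replaced the entropy in this distance by a general $f$-divergence and allowed nonconvex, unbounded losses. Their dual is an expectation, over contexts, of a one-dimensional stochastic minimization problem that need not be strongly convex. They showed that the residual of this inner problem controls the error of the outer gradient, and obtained a nested algorithm with complexity $O(\varepsilon^{-8})$.

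Two rates are natural candidates for the optimum. Multilevel Monte Carlo reaches $\tilde O(\varepsilon^{-4})$ for the entropic penalty and for strongly convex inner problems (Wang et al., 2024; Hu et al., 2023). If the inner minimizers were given for free, variance reduction would reach $O(\varepsilon^{-3})$ (Fang et al., 2018). We show that for one-pass algorithms the optimum lies strictly between them.

### 1.1 Summary of Contributions

All results assume Lipschitz losses, bounded variance and a smooth conjugate (Assumption 1). The reference measure may depend on the context.

- **An algorithm below $\varepsilon^{-4}$.** Under mean-square smoothness, a one-pass algorithm finds an $\varepsilon$-stationary point with $\tilde O(\varepsilon^{-11/3})$ oracle calls, independently of the dimension and the data size (Theorem 5). This covers the setting of Yang et al. (2025) for every nondegenerate divergence they allow.
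- **A matching lower bound.** Under the same assumptions, every randomized black-box algorithm that keeps at most $\varepsilon^{-2/3}$ contexts at a time needs $\tilde\Omega(\varepsilon^{-11/3})$ calls on some $\chi^2$ instance (Theorem 6(i)). Not knowing the dual variables therefore costs such algorithms a factor $\varepsilon^{-2/3}$, up to logarithms.
- **A separation for smooth losses.** If every loss is smooth, one-pass algorithms still need $\tilde\Omega(\varepsilon^{-17/5})$ calls (Theorem 6(ii)). The same bound holds for smooth conditional stochastic optimization (Corollary 7). In this smaller class we do not close the gap between $17/5$ and $11/3$.

## 2. Related Work

***Algorithms for Sinkhorn DRO.*** Wang et al. (2021) applied multilevel Monte Carlo (Giles, 2008) to the entropic dual. Wang et al. (2024) studied general divergences with context-dependent references; their nonconvex rate $\tilde O(\varepsilon^{-4})$ is for the KL-divergence. Wang (2025) analyzed Langevin methods under a log-Sobolev inequality. Levy et al. (2020) and Jin et al. (2021) treated $f$-divergence DRO, which has a single dual variable.

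***Nested Stochastic Optimization.*** For smooth conditional stochastic optimization, Hu et al. (2020) obtained $O(\varepsilon^{-5})$ and proved lower bounds for a particular biased oracle. Hu et al. (2023) obtained $\tilde O(\varepsilon^{-4})$ for contextual bilevel problems with strongly convex lower levels. Multilevel estimators can be accelerated by variance reduction when the differences between levels are smooth enough (Hu et al., 2024). Our assumptions do not provide that smoothness. Methods that store an estimate for every context have rates that grow with the data size (Jiang et al., 2022).

***Techniques.*** Our simulator adapts the multiplicative-weights proof of the leakage simulation lemma (Trevisan et al., 2009; Vadhan and Zheng, 2013; Jetchev and Pietrzak, 2014) and the query answering method of Hardt and Rothblum (2010). Dyadic gradient estimators appear in Arora et al. (2023). Our lower bound follows the chain method of Carmon et al. (2020) and Arjevani et al. (2023). Sign vectors hidden behind weakly biased samples also appear in the finite-sum construction of Peng et al., as described by Zhou (2026).

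## 3. Notations

We write $\zeta\sim\mathbb P$ for a context and $\xi\sim\nu_\zeta$ for a conditional sample. The loss is $\ell(x;\xi)$ with $x\in\mathbf R^d$, the cost is $c(\zeta,\xi)$, and $\lambda,\beta>0$ are the regularization parameters. The function $f$ is convex with $f(1)=0$, and $f^*(t)=\sup_{r\ge0}\{rt-f(r)\}$. Norms are Euclidean norms or the induced operator norms. In upper bounds, $O(\cdot)$ hides constants depending only on $f,\lambda\beta,G,\sigma,K$, which are introduced below. A tilde also hides logarithmic factors.

## 4. Regularized Nonconvex DRO with Context-Dependent References

### 4.1 Problem Formulation

Let $h(x;\xi)=\ell(x;\xi)-\lambda c(\zeta,\xi)$. We study

$$
\min_x F(x)=\mathbb E_\zeta[\Psi_\zeta(x)],\qquad 
\Psi_\zeta(x)=\min_{\eta\in\mathbf R}\Big\{\eta+\lambda\beta\,\mathbb E_{\xi\sim\nu_\zeta}f^*\Big(\frac{h(x;\xi)-\eta}{\lambda\beta}\Big)\Big\}.\tag{1}
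$$

For $\nu_\zeta\equiv\nu$, this is the dual of generalized Sinkhorn DRO derived by Yang et al. (2025). Their experiments, and the model of Wang et al. (2024), use a reference $\nu_\zeta$ centered at $\zeta$. Define

$$
\psi(t)=(f^*)'\big(t/(\lambda\beta)\big),\qquad w(x,\eta;\xi)=\psi(h(x;\xi)-\eta),\qquad r_\zeta(x,\eta)=\mathbb E_\xi w(x,\eta;\xi)-1 .
$$

The inner minimizers are the roots of the residual $r_\zeta(x,\cdot)$. Let $w_x^*$ be the weight $w$ at a root.

**Assumption 1.**
- Each $\ell(\cdot;\xi)$ is continuously differentiable and $G$-Lipschitz.
- $f$ is finite in a neighborhood of $1$, and $f^*$ is $M$-smooth.
- $\mathrm{Var}_{\xi\sim\nu_\zeta}h(x;\xi)\le\sigma^2$ for all $x,\zeta$.
- $F(0)$ is finite and $F(0)-\inf F\le\Delta$, where $\Delta\ge1$.

Finiteness of $f$ near $1$ excludes only the case in which the adversary cannot reweight at all.

**Assumption 2 (Mean-square smoothness).** For all $x,x',\zeta$,
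$$\mathbb E_\xi\|w^*_x\nabla\ell(x;\xi)-w^*_{x'}\nabla\ell(x';\xi)\|^2\le K^2\|x-x'\|^2 .$$

**Assumption 3 (Uniform smoothness).** Each $\ell(\cdot;\xi)$ is $L$-smooth.

Yang et al. (2025) use Assumption 3, which implies Assumption 2 by Lemma 1. Assumption 2 is the standard condition for variance reduction, applied to the exact stochastic gradient $w_x^*\nabla\ell$. If the roots were known, SPIDER (Fang et al., 2018) would need $O(\Delta\varepsilon^{-3})$ calls under it.

### 4.2 Oracle Model

An algorithm may draw fresh contexts, and it may draw conditional samples for any context that it holds. An *oracle call* takes a point $x$ and a sample $\xi$ of a held context, and returns $\ell(x;\xi)$, $\nabla\ell(x;\xi)$ and $c(\zeta,\xi)$. Contexts and samples are accessible only through these calls.

The algorithm has *buffer size* $S$ if it holds at most $S$ contexts at a time. A discarded context cannot be queried again, but all past answers may be stored. Samples of held contexts may be reused adaptively without limit. We call the algorithm *one-pass* if $S=1$. Nested SGD and the multilevel methods above can be run in this way. The goal is an output $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$.

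## 5. Estimating the Gradient of the Dual Problem

We begin with the structure of the inner problem. Put $\mu=M/(\lambda\beta)$. The identity in part (c) is the monotonicity observation of Yang et al. (2025). (See Appendix A for the proof.)

**Lemma 1 (Inner problem).** *Let Assumption 1 hold and fix $\zeta$.*

*(a) We have $|w(x,\eta;\xi)-w(x',\eta';\xi)|\le\mu(G\|x-x'\|+|\eta-\eta'|)$ and $\mathrm{Var}_\xi w\le\mu^2\sigma^2$. For any $x,x',\eta$, some $\eta'$ with $|\eta'-\eta|\le G\|x-x'\|$ satisfies $r_\zeta(x',\eta')=r_\zeta(x,\eta)$.*

*(b) There are $\alpha\in(0,1)$ and $H>0$, depending only on $f,\lambda\beta,\sigma$, such that $r_\zeta(x,\eta)>\alpha$ for $\eta\le\mathbb E_\xi h-H$, and $r_\zeta(x,\eta)<-\alpha$ for $\eta\ge\mathbb E_\xi h+H$.*

*(c) $\mathbb E_\xi|w(x,\eta;\xi)-w_x^*|=|r_\zeta(x,\eta)|$, and $\nabla F(x)=\mathbb E_{\zeta,\xi}[w_x^*\nabla\ell(x;\xi)]$.*

*(d) Assumption 3 implies Assumption 2, and Assumption 2 implies that $F$ is $K$-smooth.*

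We now set up a multilevel estimator. Fix a large integer $q$ and a large constant $C_0$, and put

$$s=8^{-q},\qquad J=3q,\qquad n=4^q=s^{-2/3},\qquad \iota=\lceil C_0\log(1/s)\rceil .$$

For each level $l=0,\dots,J$, let

$$\delta_l=2^{-l},\qquad k_l=(\delta_l/s)^2,\qquad n_l=\min\{2^l,n\},\qquad \gamma_l=\alpha\delta_l/(8\mu).$$

A level is *coarse* if $l\le2q$ and *fine* otherwise. At fine levels, $k_l$ divides $n$.

Consider a path $x_0,x_1,\dots$ with steps of length at most $s$. At level $l$, cut time into *blocks* of $\delta_l/s$ steps and *phases* of $n_l$ blocks. Each block or phase lies inside one block or phase of level $l-1$. Let $y_0,\dots,y_I$ be the starting points of the level-$l$ blocks of the current phase, up to the current block. Then $\|y_i-y_{i-1}\|\le\delta_l$.

**Algorithm 1 (Level-$l$ estimate of the dual variable for one context).** All batches are independent.

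1. *Center.* Let $\bar h$ be a median of $\iota$ samples of $h(y_0;\xi)$. The candidates are $\eta_b=\bar h+b\gamma_l$, for $b\in\mathcal B_l=\{b\in\mathbf Z:|b|\gamma_l\le H+2\sigma+\gamma_l\}$.
2. *Anchor.* Estimate each $r_\zeta(y_0,\eta_b)$ by a median of $\iota$ means of $\iota4^l$ samples. Let $B_l$ be the index whose estimate is smallest in absolute value.
3. *Transport.* Draw a batch $\Xi_0$ of size $\iota n_l^2$ and batches $\Xi_1,\dots,\Xi_I$ of size $\iota n_l$. For each $b$, let $\hat\eta_l(b)$ minimize the absolute value of
$$
\operatorname*{avg}_{\xi\in\Xi_0}\big[w(y_0,\eta;\xi)-w(y_0,\eta_b;\xi)\big]+\sum_{i=1}^I\operatorname*{avg}_{\xi\in\Xi_i}\big[w(y_i,\eta;\xi)-w(y_{i-1},\eta;\xi)\big]\tag{2}
$$
over $\eta\in\eta_b+\gamma_l\mathbf Z$ with $|\eta-\eta_b|\le Gn_l\delta_l+\gamma_l$.

One oracle call gives $w$ for all $\eta$. Hence step 2 costs $O(\iota^24^l)$ calls. Steps 1 and 3 cost $O(\iota n_l^2)$ calls in total, for all candidates and all blocks so far. (See Appendix B for the proofs of the next two lemmas.)

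**Lemma 2 (Accuracy of Algorithm 1).** *Under Assumption 1, $|r_\zeta(y_I,\hat\eta_l(B_l))|\le\alpha\delta_l$ with probability at least $1-s^4$.*

For a level-$l$ block $i$, let $y$ be its starting point and let $y'$ be the starting point of the enclosing level-$(l-1)$ block. Run Algorithm 1 at both levels for the same context. For $b=(b_1,b_2)\in\mathcal B_l\times\mathcal B_{l-1}$, use a new batch of $\iota2^l$ samples to form

$$
V_{l,i}(b)=\operatorname*{avg}_\xi\big[w(y,\hat\eta_l(b_1);\xi)\nabla\ell(y;\xi)-w(y',\hat\eta_{l-1}(b_2);\xi)\nabla\ell(y';\xi)\big].\tag{3}
$$

For $l=0$, omit everything belonging to level $l-1$. Let $Q_{l,i}(\omega,b)$ be the projection of $V_{l,i}(b)$ onto the ball of radius

$$\rho_l=1/s\ \ \text{(coarse levels)},\qquad \rho_l=(K+6\alpha G)\delta_l\ \ \text{(fine levels)}.$$

Here $\omega$ denotes the context together with all its batches for the phase, except those of step 2. These batches are drawn only when needed. Call $B=(B_l,B_{l-1})$ the *anchor*, and put $\bar Q_{l,i}=\mathbb E\,Q_{l,i}(\omega,B)$.

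**Lemma 3 (Multilevel decomposition).** *Let Assumptions 1 and 2 hold and fix the path. If $i(l)$ is the level-$l$ block containing time $t$, then*
$$\Big\|\sum_{l=0}^J\bar Q_{l,i(l)}-\nabla F(x_t)\Big\|=O(Js),\qquad \mathbb E\|Q_{l,i}(\omega,B)\|^2=O(\delta_l^2).$$

Direct estimation of $\bar Q_{l,i}$ to accuracy $s$ takes $k_l$ contexts and $\tilde O(s^{-2})$ calls. Repeating this in every block of the finest level would give complexity $\varepsilon^{-4}$. At fine levels the anchor is the expensive part, so we replace it by a simulation.

## 6. Algorithm Design and Convergence Analysis

### 6.1 Simulating the Anchor

Fix a phase of a fine level and drop the subscript $l$ from $Q$, $k$ and $\rho$. Let $\mathcal B=\mathcal B_l\times\mathcal B_{l-1}$. The joint law of $(\omega,B)$ does not change during the phase. Split the $n$ blocks into $k$ equal consecutive groups.

**Algorithm 2 (One phase of a fine level).** Let $\pi_1(\cdot\mid\omega)$ be uniform on $\mathcal B$. For $p=1,\dots,k$:

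1. *Simulate.* At the start of each block $i$ of group $p$, report the average $\hat g_i$, over $k$ fresh contexts, of
$$\tilde Q_i(\omega)=\sum_b\pi_p(b\mid\omega)Q_i(\omega,b).$$
No anchors are computed.
2. *Audit.* When the group ends, choose one of its blocks $i_p$ uniformly. Let $u_p$ be the average of $Q_{i_p}(\omega,B)-\tilde Q_{i_p}(\omega)$ over $k$ fresh contexts, with anchors computed.
3. *Update.* Set $\pi_{p+1}(b\mid\omega)\propto\pi_p(b\mid\omega)\exp\big(\langle u_p,Q_{i_p}(\omega,b)\rangle/\rho^2\big)$.

The simulator is stored through the audited blocks and the vectors $u_p$. To evaluate it on a fresh context, we query that context at past points. (See Appendix C for the proof of the next lemma.)

**Lemma 4 (Error of Algorithm 2).** *Even if the path is chosen adaptively from the reports,*
$$\frac1n\sum_{i=1}^n\mathbb E\|\hat g_i-\bar Q_i\|^2\le\frac{\rho^2(2\log|\mathcal B|+5)}{k}=O\big(s^2\log(1/s)\big).$$

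**Remark (Technical Novelty).** The simulator is not required to predict the dual variable of any particular context. It only has to give the correct average gradient at the points that the algorithm visits. Because the dual variable is a scalar, $\log|\mathcal B|=O(\log(1/s))$, and this bounds the accumulated error.

### 6.2 The Outer Algorithm and Its Convergence

**Algorithm 3.** Set $x_0=0$ and $T=\lceil\Delta\rceil s^{-2}$. For $t=0,\dots,T-1$:

1. Update the report of each level at which a new block $i$ starts. A coarse level averages $Q_{l,i}(\omega,B)$ over $k_l$ fresh contexts. A fine level uses Algorithm 2.
2. Let $g_t$ be the sum of the current reports. Set $x_{t+1}=x_t-s\,g_t/\|g_t\|$, with no move if $g_t=0$.

Output a uniformly random $\hat x$ among $x_0,\dots,x_{T-1}$.

**Theorem 5 (Convergence of Algorithm 3).** *Let Assumptions 1 and 2 hold. For small $\varepsilon$ and a suitable $s\asymp\varepsilon/\log^{3/2}(1/\varepsilon)$, Algorithm 3 is one-pass and satisfies $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$. It makes*
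$$O\big(\Delta\,\varepsilon^{-11/3}\log^{15/2}(1/\varepsilon)\big)$$
*oracle calls.*

(See Appendix D for the proof.) The theorem counts oracle calls. The arithmetic cost is polynomial in $d$ and $1/\varepsilon$, but it is larger, because the algorithm enumerates the candidates.

### 6.3 Proof Sketch of Theorem 5

The path has total length $O(\Delta/s)$. Direct estimation at level $l$ costs $\tilde O(s^{-2}/\delta_l)$ calls per unit length. Simulation and auditing cost $\tilde O(s^{-2}\delta_ln^2)$. With $n=s^{-2/3}$, the two costs meet at $\delta_l=s^{2/3}$, where both equal $\tilde O(s^{-8/3})$. Lemmas 3 and 4 show that the average gradient error is $\tilde O(s)$, which suffices for normalized descent.

## 7. Lower Bounds

**Theorem 6 (Lower bounds).** *Take $f(r)=(r-1)^2$, $\lambda=\beta=1$ and cost $c\equiv0$. There are absolute constants $G,\sigma,K,L,c_*>0$ with the following property. Let $\Delta\ge1$, $\varepsilon\le c_*\Delta^{-3}$ and $1\le S\le c_*\varepsilon^{-2}$. Consider any randomized algorithm with buffer size $S$ that makes at most $N$ calls.*

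*(i) If it guarantees $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ on all instances satisfying Assumptions 1 and 2, then*
$$N\ge c_*\Delta\min\big\{\varepsilon^{-11/3}\log^{-1/3}(1/\varepsilon),\ \varepsilon^{-4}S^{-1/2}\big\}.$$

*(ii) If it guarantees this on all instances satisfying Assumptions 1 and 3, then*
$$N\ge c_*\Delta\min\big\{\varepsilon^{-17/5}\log^{-1/5}(1/\varepsilon),\ \varepsilon^{-7/2}S^{-1/4}\big\}.$$

*The hard instances have context-dependent references and dimension polynomial in $1/\varepsilon$.*

Theorems 5 and 6(i) give the rate $\tilde\Theta(\varepsilon^{-11/3})$ for every $1\le S\le\varepsilon^{-2/3}$. In either class, the rate $\tilde O(\varepsilon^{-3})$ requires $S=\tilde\Omega(\varepsilon^{-2})$.

**Corollary 7 (Conditional stochastic optimization).** *Bound (ii) also holds for minimizing $\mathbb E_\zeta\varphi(\mathbb E_{\xi\sim\nu_\zeta}\mathsf g(x;\xi))$, when calls return $\mathsf g$ and its Jacobian. Here $\varphi$ is a fixed function with Lipschitz gradient, and the maps $\mathsf g(\cdot;\xi):\mathbf R^d\to\mathbf R^3$ are uniformly Lipschitz and smooth, with bounded conditional variance.*

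**Remark (Technical Novelty).** The hard instance is a chain of gates. The key to a gate is the correlation between a context's dual variable and a feature of that context. This feature becomes visible only after the preceding gate is passed. Samples from discarded contexts therefore say nothing about the next key, and each gate costs $\Omega(\varepsilon^{-2})$ new calls. (See Appendix E for the proofs.)

## 8. Conclusion

Under Assumptions 1 and 2, the one-pass complexity of generalized Sinkhorn DRO with context-dependent references is $\tilde\Theta(\varepsilon^{-11/3})$. For uniformly smooth losses, we place the exponent in $[17/5,11/3]$. The lower bounds do not cover a reference shared by all contexts, algorithms that inspect the samples directly, or unlimited buffers.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
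- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- W. Azizian, F. Iutzeler, J. Malick. Regularization for Wasserstein distributionally robust optimization. *ESAIM: COCV*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- Y. Hu, S. Zhang, X. Chen, N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.
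- Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. *NeurIPS*, 2023.
- Y. Hu, J. Wang, X. Chen, N. He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084, 2024.
- D. Jetchev, K. Pietrzak. How to fake auxiliary input. *TCC*, 2014.
- W. Jiang, G. Li, Y. Wang, L. Zhang, T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. *NeurIPS*, 2022.
- J. Jin, B. Zhang, H. Wang, L. Wang. Non-convex distributionally robust optimization: Non-asymptotic analysis. *NeurIPS*, 2021.
- D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- S. Vadhan, C. J. Zheng. A uniform min-max theorem with applications in cryptography. *CRYPTO*, 2013.
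- J. Wang. Iterative sampling methods for Sinkhorn distributionally robust optimization. arXiv:2512.12550, 2025.
- J. Wang, R. Gao, Y. Xie. Sinkhorn distributionally robust optimization. arXiv:2109.11926, 2021.
- J. Wang, R. Gao, Y. Xie. Regularization for adversarial robust learning. arXiv:2408.09672, 2024.
- Y. Yang, Y. Zhou, Z. Lu. Nested stochastic algorithm for generalized Sinkhorn distance-regularized distributionally robust optimization. arXiv:2503.22923, 2025.
- Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

# Appendix

## A. Proof of Lemma 1

**(a)** The function $\psi$ is nonnegative, nondecreasing and $\mu$-Lipschitz, which gives the first two bounds. With $g=G\|x-x'\|$, monotonicity gives
$$r_\zeta(x',\eta+g)\le r_\zeta(x,\eta)\le r_\zeta(x',\eta-g).$$
The intermediate value theorem gives $\eta'$.

**(b)** Choose $\alpha\in(0,1/2)$ such that $1\pm2\alpha$ are interior points of the domain of $f$. Subgradients at these points give $t_\pm$ with $\psi(t_\pm)=1\pm2\alpha$. Take $H>|t_+|+|t_-|$.

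If $\eta\le\mathbb Eh-H$, Chebyshev's inequality gives
$$1+r_\zeta\ge(1+2\alpha)\big(1-\sigma^2/(H-t_+)^2\big).$$
If $\eta\ge\mathbb Eh+H$, use $\psi(t)\le\psi(t_-)+\mu(t-t_-)_+$ and $(z-u)_+\le z^2/(4u)$ for $u>0$. These give
$$r_\zeta\le-2\alpha+\frac{\mu\sigma^2}{4(H+t_-)}.$$
Both claims follow for large $H$.

**(c)** The difference $w(x,\eta;\xi)-w_x^*$ has the same sign for all $\xi$, and its mean is $r_\zeta(x,\eta)$. This proves the identity, and it shows that $w^*_x$ is almost surely the same at all roots. The inner objective is $C^1$ by dominated convergence, and its minimizers are locally bounded by (b). Danskin's theorem gives $\nabla\Psi_\zeta=\mathbb E_\xi[w^*_x\nabla\ell]$. This vector has norm at most $G$, so we may differentiate under $\mathbb E_\zeta$.

**(d)** By (a), $|w_x^*-w_{x'}^*|\le2\mu G\|x-x'\|$ and $\mathbb E(w_x^*)^2\le1+\mu^2\sigma^2$. So Assumption 3 gives $K=2\mu G^2+L\sqrt{1+\mu^2\sigma^2}$. The last claim follows from (c) and Jensen's inequality. ∎

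## B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Write $e=\alpha\delta_l/8=\mu\gamma_l$. Each sample of $h$ lies within $2\sigma$ of its mean with probability at least $3/4$. So $\bar h$ does too, except with probability $\exp(-\Omega(\iota))$. In that case, Lemma 1(a,b) gives a candidate with $|r_\zeta(y_0,\eta_b)|\le e$.

Each mean in step 2 has variance at most $\mu^2\sigma^2\delta_l^2/\iota$. Hence each median has error at most $e$, except with probability $\exp(-\Omega(\iota))$. If all these estimates succeed, then $|r_\zeta(y_0,\eta_{B_l})|\le3e$.

Now condition on $\bar h$ and $B_l$. For $b=B_l$, expression (2) has mean $r_\zeta(y_I,\eta)-r_\zeta(y_0,\eta_{B_l})$. It is a sum of independent terms whose squared ranges add up to
$$O\Big(\frac{(n_l\delta_l)^2}{\iota n_l^2}+n_l\frac{\delta_l^2}{\iota n_l}\Big)=O(\delta_l^2/\iota).$$
By Hoeffding's inequality, its error is at most $e$ except with probability $\exp(-\Omega(\iota))$. By Lemma 1(a), its mean has absolute value at most $e$ at some allowed grid point. So the mean at the minimizer has absolute value at most $3e$, and $|r_\zeta(y_I,\hat\eta_l(B_l))|\le6e$.

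Both grids have $O(1/s)$ points. A union bound finishes the proof when $C_0$ is large. ∎

**Proof of Lemma 3.** Let $\tilde\eta_l$ equal $\hat\eta_l(B_l)$ when the conclusion of Lemma 2 holds, and the smallest exact root otherwise. Let $\tilde V_l$ be (3) with $\tilde\eta_l,\tilde\eta_{l-1}$ substituted. It differs from $V_{l,i}(B)$ with probability at most $2s^4$.

Given $\zeta$, the law of $\tilde\eta_l$ is the same in the terms for levels $l$ and $l+1$. The expectations therefore telescope. Since level-$J$ blocks have one step,
$$\sum_l\mathbb E\tilde V_l=\mathbb E\big[w(x_t,\tilde\eta_J;\xi)\nabla\ell(x_t;\xi)\big].$$
By Lemma 1(c), this is within $G\alpha s$ of $\nabla F(x_t)$.

Condition on $\zeta,\tilde\eta_l,\tilde\eta_{l-1}$, and define
$$X=w_y^*\nabla\ell(y;\xi)-w_{y'}^*\nabla\ell(y';\xi),\quad Z=|w(y,\tilde\eta_l;\xi)-w_y^*|,\quad Z'=|w(y',\tilde\eta_{l-1};\xi)-w^*_{y'}|.$$
With bars denoting batch averages, $\|\tilde V_l\|\le\|\bar X\|+G(\bar Z+\bar Z')$. Since $\|y-y'\|\le\delta_l$, we have $\mathbb E\|X\|^2\le K^2\delta_l^2$. For $l=0$, use $\mathbb E\|X\|^2\le G^2(1+\mu^2\sigma^2)$ instead.

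By Lemma 1(b,c), $Z$ and $Z'$ lie in $[0,2\mu H]$ and have means at most $\alpha\delta_l$ and $2\alpha\delta_l$. The batch size is $\iota/\delta_l$, so $\mathbb E\|\tilde V_l\|^2=O(\delta_l^2)$. Adding $2s^4\rho_l^2$ for the exceptional event proves the second claim.

The exceptional event changes the projected mean by at most $4s^4\rho_l=O(s)$. It remains to show that $\mathbb E(\|\tilde V_l\|-\rho_l)_+=O(s)$. At coarse levels, this quantity is at most $s\,\mathbb E\|\tilde V_l\|^2$. At fine levels $\delta_l\le s^{2/3}$, so
$$\mathbb E(\|\bar X\|-K\delta_l)_+\le\mathbb E\|\bar X-\mathbb EX\|\le K\delta_l^{3/2}\le Ks .$$
Also, Chernoff's bound gives $\bar Z\le2\alpha\delta_l$ and $\bar Z'\le4\alpha\delta_l$, except with probability $\exp(-\Omega(\iota))\le s$. Both averages are bounded, so the claim follows. ∎

## C. Proof of Lemma 4

Let $e_i=\bar Q_i-\mathbb E_\omega\tilde Q_i(\omega)$, which is determined by the history at the start of block $i$. For an independent pair $(\omega,B)$, define
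$$\mathcal E_p=\mathbb E_{\omega,B}[-\log\pi_p(B\mid\omega)].$$
Then $\mathcal E_1=\log|\mathcal B|$ and $\mathcal E_p\ge0$. Write $i=i_p$. Since $\|Q_i\|\le\rho$, Hoeffding's lemma gives

$$
\begin{aligned}
\mathcal E_{p+1}-\mathcal E_p&=-\frac{\langle u_p,\bar Q_i\rangle}{\rho^2}+\mathbb E_\omega\log\sum_b\pi_p(b\mid\omega)\exp\Big(\frac{\langle u_p,Q_i(\omega,b)\rangle}{\rho^2}\Big)\\
&\le-\frac{\langle u_p,e_i\rangle}{\rho^2}+\frac{\|u_p\|^2}{2\rho^2}=\frac{\|u_p-e_i\|^2-\|e_i\|^2}{2\rho^2}.
\end{aligned}
$$

The audit uses fresh contexts, so $\mathbb E\|u_p-e_{i_p}\|^2\le4\rho^2/k$. Summing over $p$ gives
$$\sum_p\mathbb E\|e_{i_p}\|^2\le\rho^2(2\log|\mathcal B|+4).$$
Each $i_p$ is uniform in its group and is chosen after the group ends. Hence the left side equals $(k/n)\sum_i\mathbb E\|e_i\|^2$. Finally, given the history, $\hat g_i$ has mean $\bar Q_i-e_i$ and variance at most $\rho^2/k$. ∎

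## D. Proof of Theorem 5

**Accuracy.** By Lemma 3, a coarse report has mean squared error $O(\delta_l^2/k_l)=O(s^2)$. Lemma 4 handles the fine levels, and $T$ is a multiple of every phase length. Summing over levels and adding the bias gives
$$\frac1T\sum_t\mathbb E\|g_t-\nabla F(x_t)\|=O\big(s\log^{3/2}(1/s)\big).$$
By $K$-smoothness,
$$F(x_{t+1})\le F(x_t)-s\|\nabla F(x_t)\|+2s\|g_t-\nabla F(x_t)\|+Ks^2/2 .$$
Telescoping gives $\mathbb E\|\nabla F(\hat x)\|=O(s\log^{3/2}(1/s))$. Take the smallest $q$ for which this bound is at most $\varepsilon$.

**Cost.** Level $l$ has $Ts/\delta_l$ blocks. A coarse block costs $O(k_l\iota^24^l)=O(\iota^2s^{-2})$ calls, so a coarse level costs $O(\iota^2T/(s\delta_l))$.

At a fine level, one context needs $O(\iota n^2)$ calls for centering and transport. It also needs the batch in (3) for at most $k_l+1$ blocks, namely the current one and those audited. Since $k_l2^l=\delta_ln^3\le n^2$, the total without the anchor is $O(\iota n^2)$. Thus simulation at this level costs
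$$O\big((Ts/\delta_l)\,k_l\,\iota n^2\big)=O(\iota T\delta_ln^2/s).$$
There are $(Ts/\delta_l)(k_l/n)$ audits, each costing $O(\iota^2s^{-2})$. Since $s^{-2}=n^3$, they cost $O(\iota^2T\delta_ln^2/s)$ together.

Coarse levels have $\delta_l\ge1/n$, and fine levels have $\delta_l<1/n$. The sum over levels is therefore geometric on both sides, and equals
$$O(\iota^2Tn/s)=O\big(\Delta s^{-11/3}\log^2(1/s)\big).$$
Contexts are processed one at a time and are never reused. ∎

## E. Proofs of Theorem 6 and Corollary 7

Notation in this appendix is local, and all implicit constants are absolute.

### E.1 A Chain of Gates

Fix three smooth functions from $\mathbf R$ to $[0,1]$:

- $\phi$ is nondecreasing, vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$;
- $\kappa$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$;
- $\varpi$ vanishes outside $(-1,1)$ and satisfies $\sum_{e\in\mathbf Z}\varpi(\cdot-e)=1$.

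Take keys $\theta_1,\dots,\theta_T\in\{\pm D^{-1/2}\}^D$ and a parameter $\Lambda\ge1$. The variables are $\tau\in\mathbf R$ and $z_1,\dots,z_T\in\mathbf R^D$. With $\mathcal N(z)=\sqrt{1+\|z\|^2}$, put
$$u_t=\frac{z_t}{\mathcal N(z_t)},\quad \hat u_t=\frac{\Lambda z_t}{\mathcal N(\Lambda z_t)},\quad a_t=\langle\theta_t,u_t\rangle,\quad \hat a_t=\langle\theta_t,\hat u_t\rangle .$$
Note that $u_t=\varrho_t\hat u_t$ for some $\varrho_t\in(0,1]$. Let $\kappa_t=\kappa(\tau-t)$ and $\phi_t=\phi(a_t)$. Set $\phi_t=1$ for $t\le0$ and $\phi_t=0$ for $t>T$. Unless indicated otherwise, sums over $t$ run from $1$ to $T$. For a large constant $A$, define

$$
\begin{aligned}
\Phi={}&A\int_0^\tau\Big(1-2\sum_{t\in\mathbf Z}\phi_t\,\varpi(\tau'-t)\Big)d\tau'+\sum_t\frac{\mathcal N(\Lambda z_t)-1}{\Lambda}\\
&-8\sum_t\kappa_t^2\Big[\frac{\phi_{t-1}(1+\hat a_t)}{\Lambda}+\phi(\hat a_t)a_t+\phi_{t+1}(1+a_t)\Big].
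\end{aligned}
$$

Also put $\Theta=\sum_t\kappa_t^2\phi_{t-1}\hat a_t$ and $\Phi^\circ=\Phi+8\Theta/\Lambda$. A point *hits* gate $t$ if $\hat a_t>1/4$. The losses will contain $\Phi^\circ$ explicitly, while $\Theta$ will appear only after taking expectations.

**Lemma 8.** *Both $\Phi$ and $\Phi^\circ$ have initial gap $O(T)$, gradient norm $O(\sqrt T)$ and Hessian norm $O(\Lambda)$. At every point that does not hit gate $T$, $\|\nabla\Phi\|>1/10$.*

**Proof.** The first term of $\Phi$ is at least $-A(T+1)$, and the second is nonnegative. The last sum has at most four nonzero terms, each bounded. This gives the gap.

The first and second derivatives of $\hat a_t$ have norms $O(\Lambda/\mathcal N(\Lambda z_t))$ and $O(\Lambda^2/\mathcal N(\Lambda z_t)^2)$. Moreover, $|a_t|\le\mathcal N(\Lambda z_t)/\Lambda$. So each block of the gradient is $O(1)$, and each block of the Hessian is $O(\Lambda)$. The Hessian is block tridiagonal in $z$, and only $O(1)$ gates interact with $\tau$. This proves the derivative bounds.

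Suppose now that $\|\nabla\Phi\|\le1/10$ and $\hat a_T\le1/4$. Treat $a_t,\hat a_t$ as separate arguments, and let $H_t=-\partial_{a_t}\Phi$ and $\hat H_t=-\Lambda\,\partial_{\hat a_t}\Phi$. All contributions to these quantities are nonnegative, so
$$H_t\ge8\kappa_t^2\big(\phi(\hat a_t)+\phi_{t+1}\big),\qquad \hat H_t\ge8\kappa_t^2\phi_{t-1}.$$
We claim that
$$H_t\ge2\ \Rightarrow\ a_t\ge\tfrac12,\qquad \hat H_t\ge2\ \Rightarrow\ \hat a_t\ge\tfrac12.\tag{4}$$

Drop the index $t$, and put $P=H\sqrt{1-\|u\|^2}$ and $\hat P=\hat H\sqrt{1-\|\hat u\|^2}$. Then
$$\nabla_z\Phi=\hat u-\hat P(\theta-\hat a\hat u)-P(\theta-au).$$
The component along $\theta$ is $\hat a-E$, where $E=\hat P(1-\hat a^2)+P(1-a^2)\ge0$. Thus $\hat a\ge-0.1$ and $E\le1.1$.

The component orthogonal to $\theta$ is $(1+\hat P\hat a+Pa\varrho)\hat u_\perp$. Its coefficient is at least $1$ if $\hat a\ge0$. If $\hat a<0$, then $\hat P+P\le0.1/0.99$, and the coefficient is at least $0.9$. Hence $\|u_\perp\|\le\|\hat u_\perp\|\le1/9$.

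If $a<1/2$, then $\|u\|^2\le1/4+1/81$. So $1.1\ge E\ge0.85\cdot0.75\,H$, which gives $H<2$. The same argument applies to $\hat a$ and $\hat H$. This proves (4).

Let $\bar\phi=\sum_{t\in\mathbf Z}\phi_t\varpi(\tau-t)$. We have $\partial_\tau\Phi=A(1-2\bar\phi)+O(1)$, with error bounded independently of $A$. For large $A$, this forces $\bar\phi\in[1/4,3/4]$. With $t=\lfloor\tau\rfloor$, the number $\bar\phi$ is a convex combination of $\phi_t$ and $\phi_{t+1}$. So one of them is at least $1/4$, and one is less than $1$. Since $\phi_T=0$, we must have $0\le t<T$. Also $\kappa_t=\kappa_{t+1}=1$.

By (4), $\phi_t\ge1/4$ implies $\phi(\hat a_{t+1})=1$, and then $\phi_{t+1}=1$. Likewise, $\phi_{t+1}\ge1/4$ implies $\phi_t=1$. Therefore both equal $1$, a contradiction. ∎

### E.2 Contexts and Losses

Take an integer $k\ge2$, with $n=1$ for part (i) and $n=2$ for part (ii). Put
$$R=1/k,\qquad\delta=k^{-n},\qquad\gamma=\delta/(5\sqrt k).$$
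The decision vector $x$ contains $(R\tau,Rz_1,\dots,Rz_T)$. A context consists of the following independent variables:

- a uniform $i\in\mathbf Z_4$ and a uniform $j\in\{1,\dots,D\}$;
- a uniform $\Upsilon\in[-3\delta,3\delta]$;
- uniform signs $V$ and $(U_t)_{t\in\mathbf Z}$;
- standard Laplace variables $(Z_e)_{e\in\mathbf Z}$.

Define
$$W_t=\sqrt D\,\theta_{t,j}U_t,\qquad X_e=\gamma\Big(\sum_{t\in\mathbf Z:\,|t-ek|\le3k}U_t+\sqrt k\,Z_e\Big),$$
and let $b_e$ be $X_e$ clipped to $[-\delta,\delta]$.

A conditional sample consists of $\zeta$, a fair coin marking it *low* or *high*, and independent signs $Y_e$ with means $b_e$. Put
$$y=\sum_e\varpi(R\tau-e)Y_e,\qquad\bar y=\mathbb E_\xi y .$$
Then $|y|\le1$ and $|\bar y|\le\delta$. The first two $x$-derivatives of $y$ are $O(1)$, and those of $\bar y$ are $O(\delta)$.

For $|t-ek|\le3k$, the number $\gamma'=\mathbb E[b_eU_t]$ does not depend on $t$ or $e$. The variable $X'=X_e-\gamma U_t$ has variance $8k\gamma^2$, so
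$$\gamma\ge\gamma'\ge\gamma\Pr(|X'|\le\delta-\gamma)\ge\gamma/2 .$$
If $\kappa_t\ne0$ and $\varpi(R\tau-e)\ne0$, then $|t-ek|\le3k$. Consequently,
$$\mathbb E_\zeta\bar y=0,\qquad \mathbb E_\zeta[\bar yU_t]=\gamma'\quad\text{whenever }\kappa_t\ne0.\tag{5}$$

Low samples have loss $\ell_0+q$, and high samples have loss $\ell_0+4+y$. The functions $\ell_0(x;\zeta)$ and $q(x;\zeta)$ are specified below and satisfy $|q|\le3$.

Here $\psi(t)=(1+t/2)_+$. Let $w_-=(q-\bar y)_+/4$. Substitution shows that $\eta=\ell_0+2+\bar y+2w_-$ is a root. The low and high weights are $w_-$ and $2-w_-+(y-\bar y)/2$, and
$$\Psi_\zeta=\ell_0+3+\bar y+\tfrac18\mathrm{Var}_\xi y+\tfrac1{16}(q-\bar y)_+^2.\tag{6}$$
The conditional variance of the loss is at most $16$.

Each instance below specifies a number $\Gamma\asymp\gamma/\sqrt D$. We assume that $D$ is large and that
$$T=\lfloor c_1\Delta/(\Gamma R)\rfloor,\qquad \Gamma\sqrt T\le1,\tag{7}$$
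where $c_1$ is a small constant.

**Instance (i).** Let $\Lambda=1$ and $\Gamma=\gamma'/(256\sqrt D)$. Define
$$q=2\delta+\frac\delta4\sum_t\kappa_t^2\phi_{t-1}W_t\hat u_{t,j},\qquad \ell_0=\Gamma R\,\Phi^\circ-\frac{q^2}{16}-3-\mathbb E_\zeta\Big[\frac{\mathrm{Var}_\xi y}8+\frac{\bar y^2}{16}\Big].$$
Since $q\in[\delta,3\delta]$, we have $q\ge\bar y$ and $w_-\le\delta$. By (5), (6) and $R=\delta$,
$$F=\Gamma R\,\Phi^\circ-\tfrac18\mathbb E[\bar yq]=\Gamma R\,\Phi^\circ-\frac{\delta\gamma'}{32\sqrt D}\Theta=\Gamma R\,\Phi .$$
Thus the gap is at most $\Delta$, and $\|\nabla F\|\ge\Gamma/10$ at points that do not hit gate $T$.

We have $\|\nabla q\|=O(1)$ and $\|\nabla^2q\|=O(1/\delta)$, so $q^2$ is $O(1)$-smooth. By Lemma 8 and (7), all losses are $O(1)$-Lipschitz, and high losses are $O(1)$-smooth. Low losses are $O(1/\delta)$-smooth, but their weight is at most $\delta$. All weights are bounded and $O(1)$-Lipschitz. Hence $w_x^*\nabla\ell$ is $O(1)$-Lipschitz for every sample, and Assumptions 1 and 2 hold.

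**Instance (ii).** Let $\Gamma=\gamma'/(1536\sqrt D)$ and $\Lambda=R/\Gamma$. Append a variable $v=(v_{i,j})\in\mathbf R^{4\times D}$ to $x$. Define $g,\mathcal H\in\mathbf R^{4\times D}$ by their rows,
$$g_i=\Gamma\sum_{t\equiv i}\kappa_t\hat u_t,\qquad \mathcal H_i=8\Gamma\sum_{t\equiv i}\kappa_t\phi_{t-1}\theta_t ,$$
where congruences are modulo $4$. Each of these sums has at most one nonzero term. Therefore $\|g\|\le2\Gamma$, $\|\mathcal H\|\le16\Gamma$, and
$$\langle g,\mathcal H\rangle=8\Gamma R\,\Theta/\Lambda,\qquad \|\mathcal H\|^2=64\Gamma^2\sum_t\kappa_t^2\phi_{t-1}^2 .$$
Both maps have $O(1)$ first derivatives and $O(1/\Gamma)$ second derivatives in $x$.

We need three auxiliary functions.

- Let $\chi$ be smooth with bounded second derivative, equal to the identity on $[-1/2,1/2]$, and with $|\chi|,|\chi'|\le1$.
- Let $\Pi(v)=\|v\|^2/2$ for $\|v\|\le1$, and $\Pi(v)=\|v\|-1/2$ otherwise.
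- Let $\pi(v)=\kappa(\|v\|/r)v$. Its Jacobian is bounded by a constant $C_\kappa$ independent of $r$. Set $r=(2C_\kappa+17)\Gamma$.

Define
$$p=\chi(v_{i,j})+\delta\sum_{t\equiv i}\kappa_t\phi_{t-1}W_t,\qquad q=\Upsilon+Vp,$$
$$\ell_0=\Gamma R\,\Phi^\circ+\frac{\|\mathcal H\|^2+\|g\|^2}2+\Pi(v)-\langle\pi(v),g\rangle-\frac{p^2}{32}-3-\mathbb E_\zeta\Big[\frac{\mathrm{Var}_\xi y}8+\frac{(3\delta-\bar y)^3}{288\delta}\Big].$$
Since $\delta=R^2$, $\Gamma\Lambda=R$ and $\|\pi\|=O(\Gamma)$, every term is $O(1)$-Lipschitz and $O(1)$-smooth. So are the losses. By (6),
$$F=\Gamma R\,\Phi^\circ+\frac{\|\mathcal H\|^2+\|g\|^2}2+\Pi(v)-\langle\pi(v),g\rangle+\mathcal R,$$
$$\mathcal R=\mathbb E_\zeta\Big[\frac{(q-\bar y)_+^2}{16}-\frac{p^2}{32}-\frac{(3\delta-\bar y)^3}{288\delta}\Big].$$

Suppose that $\|v\|\le\delta$. Then $|Vp-\bar y|\le3\delta$, so averaging over $\Upsilon$ and $V$ gives
$$\mathbb E_{\Upsilon,V}(q-\bar y)_+^2=\mathbb E_V\frac{(3\delta-\bar y+Vp)^3}{18\delta}=\frac{(3\delta-\bar y)^3}{18\delta}+\frac{p^2}2-\frac{\bar yp^2}{6\delta}.$$
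By (5), only the cross term of $p^2$ contributes to $\mathbb E[\bar yp^2]$. Hence
$$\mathcal R=-\frac{\mathbb E[\bar yp^2]}{96\delta}=-\langle v,\mathcal H\rangle\qquad(\|v\|\le\delta).\tag{8}$$
In particular, $\mathcal R(0)=0$. Also $\mathcal R\ge-1/4$ everywhere. So the gap is at most $O(\Gamma RT)+1/4+O(\Gamma^2)\le\Delta$, and Assumptions 1 and 3 hold.

Next we show that $\|\nabla F\|=\Omega(\Gamma)$ at points that do not hit gate $T$. For large $D$ we have $r<\delta$, and there are three cases.

- *Case $\|v\|\ge\delta$.* Differentiation gives $|\partial_{v_{i,j}}\mathcal R|\le(|\chi(v_{i,j})|+\delta)/(4D)$. Therefore
$$\|\nabla_v\mathcal R\|\le\frac{\min\{\|v\|,1\}+\delta}{2\sqrt D}\le\tfrac12\|\nabla\Pi(v)\|.$$
It follows that $\|\nabla_vF\|\ge\delta/2-2C_\kappa\Gamma\ge\Gamma$.
- *Case $r\le\|v\|<\delta$.* By (8), $\|\nabla_vF\|\ge r-2C_\kappa\Gamma-16\Gamma=\Gamma$.
- *Case $\|v\|<r$.* Completing the square gives $F=\Gamma R\,\Phi+\frac12\|v-g-\mathcal H\|^2$. Thus $\nabla_vF=v-g-\mathcal H$, and the gradient in the other variables is $\Gamma\nabla\Phi+O(\|\nabla_vF\|)$. Lemma 8 gives the claim.

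### E.3 Each Gate Needs New Samples

Draw the keys independently and uniformly. Count the output as one more query. Let $N_t$ be the index of the first query that hits gate $t$, and let $N_0=0$.

**Lemma 9.** *Let $m=\lfloor D/(1280\gamma^2)\rfloor$, $N=Tm$ and $D\ge6272\,S/k$. In either instance,*
$$\Pr(N_T\le N)\le T\sqrt N\,e^{-D/128}.$$

**Proof.** Let $E_t$ be the event that $N_t\le\min\{N,N_{t-1}+m\}$ and $N_t\le N_{t'}$ for all $t'>t$. Suppose that $N_T\le N$ and no $E_t$ occurs. Backward induction gives $N_t>N_{t-1}+m$ for every $t$, which contradicts $N=Tm$. It therefore suffices to bound $\Pr(E_t)$.

Fix $t$, all other keys and the algorithm's random seed. We may assume that each context and each sample is drawn at its first call.

Replace $\phi_{t'}$ and $\phi(\hat a_{t'})$ by zero in the losses, for all $t'\ge t$. This changes no answer before one of these gates is hit. In the modified losses, $\theta_t$ and $U_t$ enter only through $W_t$ and $Y$. Moreover, $W_t$ is multiplied by $\phi_{t-1}$, so it affects no answer before call $N_{t-1}$. Stop the modified run after call $\min\{N,N_{t-1}+m\}$. On $E_t$, this run hits gate $t$.

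We generate the run as follows, and compare it with a null run that does not depend on $\theta_t$.

*Contexts first used at or before call $N_{t-1}$.* Initially draw only
$$\mathcal X=\big(i,j,V,\Upsilon,(U_{t'})_{t'\ne t},(X_e)_e\big).$$
Its law does not depend on $\theta_t$, and it determines the law of the conditional samples. Just before answering call $N_{t-1}$, draw $W_t$ from its conditional law for each of the at most $S$ held contexts. The other contexts never need it.

The sign $U_t$ enters at most seven of the $X_e$. Flipping it while keeping $X_e$ fixed shifts the corresponding $Z_e$ by $2/\sqrt k$. So its conditional odds lie in $[e^{-14/\sqrt k},e^{14/\sqrt k}]$, and $|\mathbb E[W_t\mid\mathcal X]|\le7/\sqrt k$. In the null run, draw these signs $W_t$ uniformly. Each contributes a likelihood ratio whose conditional second moment is at most $1+49/k$.

*Later contexts.* Draw $W_t$ uniformly and set $U_t=\sqrt D\,\theta_{t,j}W_t$. In the null run, delete $U_t$ from the sums defining $X_e$. This changes at most seven of the $b_e$, each by at most $\gamma$. Since $|b_e|\le1/2$, each conditional sample contributes a likelihood ratio whose conditional second moment is at most $(1+4\gamma^2/3)^7\le e^{10\gamma^2}$. There are at most $m$ such samples.

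For every $\theta_t$, the likelihood ratio of the whole run thus has second moment at most
$$\exp(49S/k+10\gamma^2m)\le e^{D/64}$$
under the null law. In the null run, the queries are independent of $\theta_t$. By Hoeffding's inequality, each hits gate $t$ with probability at most $e^{-D/32}$. The Cauchy–Schwarz inequality now gives
$$\Pr(E_t)\le\big(e^{D/64}\cdot Ne^{-D/32}\big)^{1/2}=\sqrt N\,e^{-D/128}.\qquad∎$$

### E.4 Choice of Parameters

Choose small constants $c_2$, then $c_3$, then $c_*$, and set
$$k=\Big\lfloor c_3\min\Big\{\big(\varepsilon^2\log(1/\varepsilon)\big)^{-\frac1{2n+1}},\ (\varepsilon^2S)^{-\frac1{2n}}\Big\}\Big\rfloor,\qquad D=\big\lfloor c_2\,\varepsilon^{-2}k^{-2n-1}\big\rfloor .$$
The hypotheses of Theorem 6 ensure that $k\ge2$ and $D\ge\max\{1000\log(1/\varepsilon),\,6272\,S/k\}$. They also give
$$\Gamma\asymp\varepsilon/\sqrt{c_2},\qquad m\asymp c_2\varepsilon^{-2},\qquad T\asymp\sqrt{c_2}\,\Delta k/\varepsilon .$$
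Since $k\le\varepsilon^{-2/3}$ and $\Delta\varepsilon^{1/3}\le c_*^{1/3}$, condition (7) holds. Moreover, $T\le\varepsilon^{-3}$ and $Tm\le\varepsilon^{-5}$.

By Lemma 9, an algorithm making fewer than $Tm$ calls outputs a point that hits gate $T$ with probability at most $1/2$. For some fixed choice of keys, it then has $\mathbb E\|\nabla F(\hat x)\|=\Omega(\Gamma)$. This exceeds $\varepsilon$ when $c_2$ is small. Finally, $Tm=\Omega(\Delta k\varepsilon^{-3})$. Substituting $n=1$ and $n=2$ proves Theorem 6. ∎

**Proof of Corollary 7.** In instance (ii), take
$$\mathsf g=\big(\ell_0+3+y+y^2/8,\ y,\ q\big),\qquad \varphi(\mathsf g)=\mathsf g_1-\mathsf g_2^2/8+(\mathsf g_3-\mathsf g_2)_+^2/16 .$$
By (6), $\Psi_\zeta=\varphi(\mathbb E_\xi\mathsf g)$, and the required regularity was verified in Section E.2. The map $\mathsf g$ depends on the keys and the context in exactly the way used to prove Lemma 9. That proof therefore applies to this oracle as well. ∎
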